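# ON THE CAUCHY FLUCTUATIONS OF VARIANCE-REDUCED HAMILTONIAN MONTE CARLO FOR BIMODAL TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\pi$ be a distribution in $\mathbb R^d$ with two distant wells, and estimate $\pi(f)$ by Metropolized Hamiltonian Monte Carlo with the finite-state control variate of Mijatović and Vogrinc (2018) and Su and Yao (2025). For short trajectories and a polynomially fine grid, we find the limit law of the error for all run lengths from a polynomial threshold up to the order of the relaxation time. Below the relaxation time the law is Cauchy, and its scale does not depend on the run length. The scale is the bias of the initial well multiplied by $(\delta^2/(12t^2)+1/N)^{1/2}$, where $\delta$ is the mesh, $t$ the trajectory length, and $N$ the number of draws used to evaluate the control variate. At the relaxation time we obtain an explicit crossover law. For a mixture of two Gaussian distributions, exponentially long runs are therefore no more accurate than polynomially long ones.

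*Keywords:* Cauchy distribution; control variate; Markov chain Monte Carlo; metastability; Poisson equation

2020 Mathematics Subject Classification: Primary 60J22; Secondary 60F05, 65C05

## 1. Introduction and main results

Let $\pi\propto \mathrm e^{-U}$ be a probability density in $\mathbb R^d$, and suppose that $\pi(f)=\int f\,\mathrm d\pi$ is estimated by averaging along a Markov chain with kernel $P$. One may replace $f$ by $g=f+P\tilde f-\tilde f$ without changing its mean. Mijatović and Vogrinc [9] obtain $\tilde f$ from the Poisson equation of a finite chain, and prove that the asymptotic variance of $g$ vanishes as the finite chain is refined. Su and Yao [14] prove this for Hamiltonian Monte Carlo.

Both papers illustrate the method on targets with two wells. If the wells are far apart, however, the asymptotic variance describes only runs long enough to pass between them many times. This raises the question studied here: what is the error of the corrected estimator before the chain has mixed?

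The scheme turns out to remove the bias caused by the unvisited well. The error that remains is heavy-tailed, and averaging for longer does not reduce it.

### 1.1. Metropolized Hamiltonian Monte Carlo

Fix a step size $h$ and a number of steps $T\ge1$, and put $t=hT$. From $(x_0,v_0)=(x,v)$, the leapfrog integrator computes

$$x_{i+1}=x_i+hv_i-\tfrac{h^2}2\nabla U(x_i),\qquad v_{i+1}=v_i-\tfrac h2\big(\nabla U(x_i)+\nabla U(x_{i+1})\big).$$

Write $Y(x,v)=x_T$. Let $\Delta H(x,v)$ be the change in $U(x)+\|v\|^2/2$ over these $T$ steps, and put $\alpha=\min\{1,\mathrm e^{-\Delta H}\}$. At $x$, the chain $(X_i)$ draws $V\sim\mathcal N(0,I_d)$ and moves to $Y(x,V)$ with probability $\alpha(x,V)$. Otherwise it stays at $x$. Its kernel $P$ is reversible with respect to $\pi$.

We also use the Langevin generator $\mathcal L=\Delta-\langle\nabla U,\nabla\rangle$, its spectral gap $\gamma$, and the solution $\phi$ of

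$$-\mathcal L\phi=\bar f:=f-\pi(f),\qquad \pi(\phi)=0 .$$

One iteration of the chain corresponds to time $t^2/2$ for the diffusion.

### 1.2. The approximation scheme

Let $L$ be a large parameter, and let $R$ be the smallest multiple of the mesh $\delta$ with $R\ge L^3$. Divide $\mathcal C=[-R,R)^d$ into cubes $G_1,\dots,G_m$ of side $\delta$, represented by their centres $a_i$. Represent $G_0=\mathbb R^d\setminus\mathcal C$ by $a_0=(R,0,\dots,0)$, and write $a(x)=a_i$ for $x\in G_i$.

Let $\hat\pi$ be the invariant law of the matrix $Q_{ij}=P(a_i,G_j)$, and solve $\hat f-Q\hat f=f-\hat\pi(f)$ on the representatives. The scheme of [9, 14] sets

$$\tilde f(x)=\hat f(a(x)),\qquad g=f+P\tilde f-\tilde f .$$

In practice $P\tilde f$ is evaluated by simulation [14, Section 6]. We therefore consider

$$\hat g_i=f(X_i)+\frac1N\sum_{n=1}^N\alpha(X_i,V_{in})\big[\tilde f(Y(X_i,V_{in}))-\tilde f(X_i)\big],$$

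where the $V_{in}$ are independent standard normal vectors, independent of the chain. For $N=\infty$ we set $\hat g_i=g(X_i)$. Define

$$S_k^{(r)}=\frac1k\sum_{i=(r-1)k+1}^{rk}\hat g_i,\qquad \varepsilon=\Big(\frac{\delta^2}{12t^2}+\frac1N\Big)^{1/2}.$$

Thus $S_k^{(1)}$ is the estimator after $k$ iterations, and $S_k^{(r)}$ is the mean of the $r$th batch.

### 1.3. Main results

The dimension is fixed and $L\to\infty$. The functions $U,f$ and the parameters $h,T,\delta,N,k$ may depend on $L$.

**Assumption 1.1.** *The functions $U$ and $f$ are smooth, $\|\nabla U(0)\|\le L$, and, for all $x$,*

$$\|\nabla^jU(x)\|\le L\quad(2\le j\le4),\qquad \langle\nabla U(x),x\rangle\ge\|x\|^2/L-L,$$

$$\|\nabla^jf(x)\|\le L(1+\|x\|^2)\quad(0\le j\le3).$$

**Assumption 1.2.** *We have $t\le L^{-c_0}$ and $\mathrm e^{-L}\le\delta\le t^4$, where $c_0$ is a sufficiently large constant depending only on $d$.*

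**Assumption 1.3.** *We have $\pi=p_1\pi_1+p_2\pi_2$, where $p_1,p_2>0$ are fixed and the probability measures $\pi_j$ satisfy $\mathrm{Var}_{\pi_j}(\xi)\le L\,\pi_j(\|\nabla\xi\|^2)$ for $\xi\in H^1(\pi)$. Moreover, $b:=\pi_2(f)-\pi_1(f)\ge1/L$.*

**Remark 1.1.** These assumptions allow $1/t$ and the number of cells to be polynomial in $L$ while $1/\gamma$ is exponential in a power of $L$. Short trajectories are also imposed by condition (2.1) of [14], although Assumption 1.2 is stronger.

The first theorem identifies the residual of the scheme for any number of wells. Its bounds do not involve $\gamma$. Norms $\|\cdot\|_n$ are those of $L^n(\pi)$.

**Theorem 1.1.** (Linearization.) *Under Assumptions 1.1 and 1.2, there is $c=c(d)$ such that, for large $L$, $\|g-\pi(f)\|_1\le L^c\delta/t^2$ and*

$$\Big\|g(x)-\pi(f)-\frac2{t^2}\mathbf 1_{\mathcal C}(x)\langle\nabla\phi(x),x-a(x)\rangle\Big\|_1+|\hat\pi(f)-\pi(f)|\le L^c\delta .$$

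For $s>0$ define the following matrices, extended by continuity to $\theta=0$:

$$\Gamma_s(\theta)=\frac{\theta}{\sinh(\theta/s)}\begin{pmatrix}p_2\cosh(\theta/s)&-p_2\\-p_1&p_1\cosh(\theta/s)\end{pmatrix},\qquad \Gamma_0(\theta)=|\theta|\begin{pmatrix}p_2&0\\0&p_1\end{pmatrix}.$$

**Theorem 1.2.** (Cauchy law and crossover.) *Suppose that Assumptions 1.1–1.3 hold and that the law of $X_0$ is at most $L\pi_j$, for a fixed $j\in\{1,2\}$. Let $1\le N\le\infty$, $k\ge t^{-4}$, and $\gamma kt^2/2\to s\in[0,\infty)$. Put $Z_r=(S_k^{(r)}-\pi(f))/(b\varepsilon)$. Then, for each fixed $n$, $(Z_1,\dots,Z_n)$ converges in distribution to the law with characteristic function*

$$\big(\mathrm e^{-\Gamma_s(\theta_1)}\cdots\mathrm e^{-\Gamma_s(\theta_n)}\mathbf 1\big)_j,\qquad \mathbf 1=(1,1)^\top. \tag{1.1}$$

*In particular, if $s=0$, the variables*

$$\frac{S_k^{(r)}-\pi(f)}{\varepsilon\,|\pi_j(f)-\pi(f)|},\qquad 1\le r\le n, \tag{1.2}$$

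*converge jointly to independent standard Cauchy variables.*

The normalization in (1.2) does not contain $k$, and depends on the target only through the bias of the initial well. When $p_1=p_2$, the limit of $Z_1$ has characteristic function

$$\exp\Big(-\frac\theta2\tanh\frac\theta{2s}\Big).$$

This is one of the hyperbolic laws of [11]. It tends to a Cauchy law as $s\to0$. After multiplication by $\sqrt s$, it tends to $\mathcal N(0,1/2)$ as $s\to\infty$.

**Corollary 1.1.** *In Theorem 1.2, let $s=0$ and fix $n\ge2$.*

(i) *With the normalization (1.2), the average of the $n$ batch means has a standard Cauchy limit. Their median converges to the median of $n$ independent standard Cauchy variables, which is of order $n^{-1/2}$.*

(ii) *The 95% Student interval formed from the batch means has limiting coverage at least 95% for $\pi(f)$.*

The closest earlier results are [9, Theorems 2.6 and 4.1] and [14, Theorem 1.2]. They concern a fixed target, take $k\to\infty$ first, and bound the asymptotic variance through the inverse spectral gap. Other constructions of Poisson control variates include [5, 8]. We know of no limit law for such estimators below the relaxation time.

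The mechanism can be described informally. Put $u=2\phi/t^2$. By Theorem 1.1, the accumulated error divided by $\varepsilon$ and the martingale part of $u(X_i)$ behave like two independent Brownian motions with a common clock. In the first well, $u$ is near its minimum and drifts upwards at rate $\pi(f)-\pi_1(f)$. After $k$ steps, the clock thus shows the time that one Brownian motion needs to descend by $k(\pi(f)-\pi_1(f))$. The other, read at that time, is Cauchy [13].

Several tools in the proof are classical. Brownian time changes give stable limits for one-dimensional diffusions; see [3]. Poisson solutions that are nearly constant on wells were used to study metastability in [12]. We also use truncation estimates for elliptic equations with integrable data [4], and perturbed test functions [10].

Section 2 gives estimates for $P$, and Section 3 treats the two Poisson equations. Section 4 proves the main results. Section 5 applies them to Gaussian mixtures, and Section 6 discusses their scope. The appendices contain the more routine proofs.

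### 1.4. Notation

All estimates are for large $L$, and $C$ denotes constants independent of $L$. We write $A\lesssim B$, or $A=O^*(B)$, if $|A|\le L^cB$ with $c=c(d)$. These exponents never depend on $c_0$. We choose $c_0$ last, so that each of the finitely many terms $O^*(t^{1/4})$ below tends to zero. Put

$$\rho=L^{-5},\qquad \eta=\mathrm e^{-L^4},\qquad B_x=B(x,3tL^3),\qquad \mathcal E(\xi)=\pi(\xi(I-P)\xi),$$

and $\operatorname{osc}\xi=\sup\xi-\inf\xi$. Assumptions 1.1 and 1.2 are in force throughout.

## 2. Properties of HMC

Integrating the bounds of Assumption 1.1 along rays gives

$$\mathrm e^{-CL^3-L\|x\|^2}\le\pi(x)\le\mathrm e^{CL^3-\|x\|^2/(4L)}. \tag{2.1}$$

Hence positions outside $\mathcal C/2$, and velocities with $\|v\|>L^3$, contribute at most $\eta$ to the expectation of any quantity bounded by $\mathrm e^{CL^3}(1+\|x\|^2+\|v\|^2)$. We call such contributions *negligible*. Also, $\|\nabla U\|\le CL^4$ on $3\mathcal C$. So $\pi$ varies by at most a factor of two on subsets of $3\mathcal C$ of diameter $C\rho$.

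**Lemma 2.1.** *We have $P(x,A)=\int_Aq(x,y)\,\mathrm dy+r(x)\mathbf 1_A(x)$, with $0<q\le Ct^{-d}$. The following hold for $x\in2\mathcal C$.*

(i) *If $\|v\|\le L^3$, then $Y(x,v)=x+tv+O^*(t^2)$ and $1-\alpha(x,v)\lesssim t^3$. In particular, $\|Y(x,v)-x\|\le2tL^3$ and $r(x)\lesssim t^3$.*

(ii) *If $\|y-x\|\le t$, then $q(x,y)\ge t^{-d}/C$.*

(iii) *On $\{(x,y):x\in2\mathcal C,\ \|y-x\|\le4tL^3\}$, the function $\log q$ has Lipschitz constant $O^*(1/t)$.*

**Lemma 2.2.** *Let $x\in\overline{\mathcal C}$. Suppose that $|\xi(y)|\le\mathrm e^{CL^3}(1+\|y\|^2)$ everywhere, and that $\|\nabla^j\xi\|\le K$ on $B_x$ for $1\le j\le4$. Then, for $\|x'-x\|\le\sqrt d\,\delta$,*

$$(P\xi-\xi)(x)=\tfrac{t^2}2\mathcal L\xi(x)+O^*(t^4K+\eta), \tag{2.2}$$

$$(P\xi-\xi)(x')-(P\xi-\xi)(x)=O^*(t^2\delta K+\eta). \tag{2.3}$$

Both lemmas are proved in Appendix A.

If $A\subset2\mathcal C$ is convex with diameter at most $nt$, for an integer $n$, then for $i=1,2$,

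$$\iint_{A\times A}|\xi(x)-\xi(y)|^i\,\mathrm dx\,\mathrm dy\le Cn^{d+i}t^d\iint_{A\times A,\ \|x-y\|\le t}q(x,y)|\xi(x)-\xi(y)|^i\,\mathrm dx\,\mathrm dy. \tag{2.4}$$

To see this, divide $[x,y]$ into $n$ equal segments. The map from $(x,y)$ to the endpoints of any one segment has Jacobian $n^{-d}$, and Lemma 2.1(ii) applies to those endpoints.

The next estimate takes the place of the spectral gap. Define

$$\mathcal D(\xi)=\int_{\mathcal C}\pi(\mathrm dx)\int_{B_x}q(x,y)|\xi(y)-\xi(x)|\,\mathrm dy .$$

**Proposition 2.1.** *For every bounded measurable $\xi$,*

$$\mathcal D(\xi)\lesssim t^{-1}\|(I-P)\xi\|_1+\eta\operatorname{osc}\xi.$$

*Proof.* Put $E=\|(I-P)\xi\|_1$. Cover $\mathcal C$ by $O^*(1)$ cubes $B$ of side $\rho$, and let $B^*$ be the concentric cube of side $5\rho$. Fix $B$, and subtract from $\xi$ a median with respect to Lebesgue measure on $B^*$.

Let $\xi_M$ be the truncation of $\xi$ to $[-M,M]$. Truncation is nondecreasing and 1-Lipschitz, so reversibility gives

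$$\mathcal E(\xi_M)\le\pi(\xi_M(I-P)\xi)\le ME .$$

A variable with median zero has second moment at most twice its variance. Thus (2.4) yields $\int_{B^*}\xi_M^2\,\mathrm d\pi\le Ct^{-2}ME$, and

$$\pi(B^*\cap\{|\xi|\ge M\})\le CE/(t^2M).$$

Let $\mu(\mathrm dx,\mathrm dy)=\pi(\mathrm dx)P(x,\mathrm dy)$. Let $A_M$ consist of the pairs in $B^*\times B^*$ with $M\le\max\{|\xi(x)|,|\xi(y)|\}<2M$. Since $\mu$ is symmetric, $\mu(A_M)\le CE/(t^2M)$. By the Cauchy–Schwarz inequality,

$$\int_{A_M}|\xi(x)-\xi(y)|\,\mathrm d\mu\le\big(2\mathcal E(\xi_{2M})\,\mu(A_M)\big)^{1/2}\le CE/t .$$

Sum over the $O(L^4)$ dyadic levels between $\eta\operatorname{osc}\xi$ and $\operatorname{osc}\xi$. The remaining pairs contribute at most $2\eta\operatorname{osc}\xi$. Since $B_x\subset B^*$ for $x\in B$, summing over $B$ completes the proof. □

## 3. Estimates for the Poisson equations

For $x\in\mathcal C$, put $\omega(x)=1+\max_{1\le j\le4}\sup_{B(x,\rho)}\|\nabla^j\phi\|$.

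**Lemma 3.1.** *The quantities $1/\gamma$, $\sup_{2\mathcal C}|\phi|$, and $\sup_{\mathcal C}\omega$ are at most $\mathrm e^{CL^3}$. Moreover, $\int_{\mathcal C}\omega\,\mathrm d\pi\lesssim1$.*

**Lemma 3.2.** *Suppose that Assumption 1.3 holds and that $\gamma\le Ct^2$. Let $m_j$ be a median of $\phi$ under $\pi_j$. Then:*

(i) *$\gamma(m_2-m_1)/b\to1$;*

(ii) *$\int_{2\mathcal C}|\phi-m_j|\,\mathrm d\pi_j\lesssim1$ for $j=1,2$;*

(iii) *$(m_1-\phi)_++(\phi-m_2)_+\lesssim1$ on $2\mathcal C$, and $\omega\lesssim1+\min_j|\phi-m_j|$ on $\mathcal C$.*

These two lemmas are proved in Appendix B. For the finite chain, a rough bound is enough.

**Lemma 3.3.** $\operatorname{osc}\tilde f\le\mathrm e^{CL^3}(1+\mathcal D(\tilde f))$.

*Proof.* Let $W(x)=\|x\|^2$. By Assumption 1.1, $\mathcal LW\le-4L$ when $\|x\|\ge2L$. By the choice of $a_0$, $W(a(y))\le W(y)+O^*(\delta)$ for all $y$. So (2.2) gives $QW-W\le-t^2$ at every representative of norm at least $2L$.

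The finite chain therefore reaches $B(0,2L)$ in mean time $O^*(t^{-2})$ from any state. Since $|f(a_i)-\hat\pi(f)|\lesssim1$, optional stopping shows that $\operatorname{osc}\tilde f$ exceeds the oscillation of $\hat f$ over this ball by at most $O^*(t^{-2})$.

Two representatives in the ball are joined by at most $CL/\delta$ adjacent cells in $[-3L,3L]^d$. For adjacent cells there, (2.1) and Lemma 2.1(ii) give

$$\mathcal D(\tilde f)\ge\delta^{2d}\mathrm e^{-CL^3}|\hat f(a_i)-\hat f(a_j)|.$$

The result follows because $\delta\ge\mathrm e^{-L}$. □

## 4. Proofs of main results

From now on, $u=2t^{-2}\phi\mathbf 1_{2\mathcal C}$ and $w=\tilde f-u$.

*Proof of Theorem 1.1.* For $x\in\mathcal C$ and bounded $\xi$, set

$$J\xi(x)=\int\big[q(x,y)-q(a(x),y)\big]\big(\xi(y)-\xi(x)\big)\,\mathrm dy .$$

By Lemma 2.1(iii), the first bracket is $O^*(\delta/t)q(x,y)$ for $y\in B_x$. Hence

$$\|\mathbf 1_{\mathcal C}J\xi\|_1\lesssim(\delta/t)\mathcal D(\xi)+\eta\operatorname{osc}\xi. \tag{4.1}$$

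The finite Poisson equation says that $g(a_i)=\hat\pi(f)$. Since $\tilde f$ is constant on cells,

$$g(x)-\hat\pi(f)=f(x)-f(a(x))+J\tilde f(x),\qquad x\in\mathcal C. \tag{4.2}$$

Outside $\mathcal C$ we use $|g|\le|f|+\operatorname{osc}\tilde f$. Lemma 3.3 gives $\eta\operatorname{osc}\tilde f\le\delta(1+\mathcal D(\tilde f))$, so

$$\|g-\hat\pi(f)\|_1\lesssim\delta+(\delta/t)\mathcal D(\tilde f).$$

As $(I-P)\tilde f=f-g$, Proposition 2.1 now gives $\mathcal D(\tilde f)\lesssim t^{-1}+t^2\mathcal D(\tilde f)$. The last term can be absorbed into the left-hand side. Using $\pi(g)=\pi(f)$, we obtain

$$\mathcal D(\tilde f)\lesssim t^{-1},\qquad\operatorname{osc}\tilde f\le\mathrm e^{CL^3},\qquad \|g-\pi(f)\|_1+|\hat\pi(f)-\pi(f)|\lesssim\delta/t^2\le t^2. \tag{4.3}$$

Next, (2.2) applied to $u$ shows that, on $\mathcal C$,

$$(I-P)w=\pi(f)-g+O^*(t^2\omega). \tag{4.4}$$

Thus $\|(I-P)w\|_1\lesssim t^2$ by (4.3) and Lemma 3.1. Proposition 2.1 and (4.1) give

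$$\mathcal D(w)\lesssim t,\qquad\|\mathbf 1_{\mathcal C}Jw\|_1\lesssim\delta. \tag{4.5}$$

For the smooth part, write $a=a(x)$. By (2.3) and Lemma 2.1(i),

$$\begin{aligned}Ju(x)&=(Pu-u)(x)-(Pu-u)(a)+(1-r(a))(u(x)-u(a))\\&=\langle\nabla u(x),x-a\rangle+O^*(\delta\omega(x)).\end{aligned}$$

Inserting this and (4.5) into (4.2), we find

$$\big\|g(x)-\hat\pi(f)-\mathbf 1_{\mathcal C}(x)\langle\nabla u(x),x-a(x)\rangle\big\|_1\lesssim\delta .$$

Finally, $x-a$ has zero Lebesgue mean on each bounded cell, and

$$\|\pi(x)\nabla u(x)-\pi(a)\nabla u(a)\|\lesssim\delta t^{-2}\omega(x)\pi(x).$$

The linear term therefore has $\pi$-mean $O^*(\delta^2/t^2)$. Taking means gives $|\pi(f)-\hat\pi(f)|\lesssim\delta$, which completes the proof. □

To treat finite $N$, we need a locally uniform version of (4.5).

**Lemma 4.1.** $\int_{\mathcal C/2}\operatorname{osc}_{B_x}w\;\pi(\mathrm dx)\lesssim t$.

*Proof.* Let $x\in\mathcal C/2$, $y\in B_x$, $a=a(y)$, and $B'=B(x,7tL^3)$. Then $|w(y)-w(a)|\lesssim t^2\omega(x)$. Since $B_a\subset B'\subset B(x,\rho)$, (4.4) holds at $a$ with $\omega(x)$ in the error term. Also, $g(a)=\hat\pi(f)$. Hence

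$$\int_{B_a}q(a,y')\big(w(a)-w(y')\big)\,\mathrm dy'=O^*(t^2\omega(x)).$$

Here $q\le Ct^{-d}$, and $q(a,\cdot)$ has mass at least $1/2$ on $B_a$. If $\bar w$ is the Lebesgue mean of $w$ on $B'$, it follows that

$$\operatorname{osc}_{B_x}w\lesssim t^2\omega(x)+t^{-d}\int_{B'}|w(y)-\bar w|\,\mathrm dy .$$

By (2.4) with $i=1$, the last term is at most

$$O^*(t^{-d})\int_{B'}\int_{B_y}q(y,y')|w(y')-w(y)|\,\mathrm dy'\,\mathrm dy.$$

Integrate in $x$, using $\pi(x)\le2\pi(y)$ for $y\in B'$. The result is $O^*(t^2+\mathcal D(w))=O^*(t)$. □

For the rest of this section, assume the hypotheses of Theorem 1.2. Dividing $f$ by $b$ changes only the exponents in $\lesssim$, so we take $b=1$. Then $\pi_1(\bar f)=-p_2$ and $\pi_2(\bar f)=p_1$. Put

$$\tau=kt^2/2,\qquad z=(\phi\mathbf 1_{2\mathcal C}-m_1)/\tau,\qquad\kappa=(m_2-m_1)/\tau .$$

We have $t^{-2}/2\le\tau\le C/\gamma$. Hence Lemma 3.2 applies, and $k\le\mathrm e^{CL^3}$. In particular, $\kappa\to1/s\in(0,\infty]$ and $-1\le z\le\kappa+1$ on $2\mathcal C$. Negligible terms remain negligible after multiplication by $k/\varepsilon$.

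For bounded $\xi$, define the centred simulation error

$$\Xi_i\xi(x)=\frac1N\sum_{n=1}^N\alpha(x,V_{in})\big[\xi(Y(x,V_{in}))-\xi(x)\big]-(P\xi-\xi)(x),$$

with $\Xi_i=0$ if $N=\infty$. Then $\hat g_i=(g+\Xi_iu+\Xi_iw)(X_i)$. A variance bound and Lemma 4.1 give $\int\mathbb E|\Xi_iw|\,\mathrm d\pi\lesssim tN^{-1/2}\le t\varepsilon$.

Note that $\delta\le\sqrt{12}\,t\varepsilon$, that $z-u/k$ is constant, and that each $X_i$ has law at most $CL\pi$. Theorem 1.1 therefore yields

$$\mathbb E\Big|Z_r-\sum_{i=(r-1)k+1}^{rk}\zeta_i(X_i)\Big|\lesssim t,\qquad \zeta_i=\varepsilon^{-1}\mathbf 1_{\mathcal C}\,(F+\Xi_iz), \tag{4.6}$$

where $F(x)=\langle\nabla z(x),x-a(x)\rangle$.

Fix $\theta\ne0$, and set

$$\Theta(x)=\mathbb E\,\mathrm e^{\mathrm i\theta\zeta_1(x)},\qquad P_\theta\xi=P(\Theta\xi).$$

The operator $P_\theta$ is a contraction of $L^1(\pi)$. We construct a two-dimensional space that it nearly preserves. Let

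$$H_1(z)=\frac{\sinh\theta(\kappa-z)}{\sinh\theta\kappa},\qquad H_2(z)=\frac{\sinh\theta z}{\sinh\theta\kappa},\qquad\psi_l=\mathbf 1_{2\mathcal C}H_l(z).$$

Then $H_l''=\theta^2H_l$. Since $\kappa$ is bounded away from zero,

$$|H_l^{(i)}(z)|\le C\exp\big(-|\theta|\operatorname{dist}(z,\{0,\kappa\})\big),\qquad -1\le z\le\kappa+1,\quad0\le i\le4. \tag{4.7}$$

**Lemma 4.2.** *For $l=1,2$, $\ \|P_\theta\psi_l-\psi_l+k^{-1}\mathbf 1_{\mathcal C}\bar fH_l'(z)\|_1\lesssim t/k$.*

*Proof.* Drop the index $l$. It suffices to consider $x\in\mathcal C/2$. Put $K=\omega(x)/\tau$ and $\Lambda=\operatorname{dist}(z(x),\{0,\kappa\})$. Since $K\ge\mathrm e^{-CL^3}$, negligible terms can be absorbed into the errors below.

The first four derivatives of $z$ are bounded by $K$ on $B(x,\rho)$, and $K\lesssim1+\Lambda$ by Lemma 3.2(iii). Thus $\operatorname{dist}(z,\{0,\kappa\})\ge\Lambda/2-1$ on $B_x$, and (4.7) gives

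$$K^n|H^{(i)}(z)|\lesssim K\quad\text{on }B_x,\qquad1\le n\le4,\quad0\le i\le4. \tag{4.8}$$

In particular, the first four derivatives of $\psi$ are $O^*(K)$ there. Since $\mathcal Lz=-\bar f/\tau$, (2.2) gives, at $x$,

$$P\psi-\psi=\tfrac12\theta^2t^2\|\nabla z\|^2\psi-k^{-1}\bar fH'(z)+O^*(t^4K). \tag{4.9}$$

We now expand $\Theta(y)$ for $y\in B_x$. When $\|V\|\le L^3$,

$$\alpha(y,V)\big[z(Y(y,V))-z(y)\big]=t\langle\nabla z(y),V\rangle+O^*(t^2K).$$

So $\Xi_1z(y)$ has variance $N^{-1}(t^2\|\nabla z(y)\|^2+O^*(t^3K^2))$ and fourth moment $O^*(N^{-2}t^4K^4)$. Also, $|F(y)|\le C\varepsilon tK$ and $N\varepsilon^2\ge1$. Taylor's formula gives

$$\Theta(y)-1=\frac{\mathrm i\theta}\varepsilon F(y)-\frac{\theta^2}{2\varepsilon^2}\Big(F(y)^2+\frac{t^2}N\|\nabla z(y)\|^2\Big)+O^*\big(t^3K^2(1+K)\big).$$

Multiply by $\psi(y)$ and integrate against $P(x,\mathrm dy)$. By (4.8) and $r(x)\lesssim t^3$, the remainder and the atom at $x$ contribute $O^*(t^3K)$. Up to a negligible error, the rest is a sum of integrals over the cells meeting $B(x,2tL^3)$. These cells lie in $B_x\subset\mathcal C$.

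On each cell, replace $q(x,y)$, $\psi(y)$, and $\nabla z(y)$ by their values at the centre. By Lemma 2.1(iii) and (4.8), the total error is $O^*(\delta K)$. Under the uniform law on a cell, $y-a(y)$ has mean zero and covariance $\delta^2I_d/12$. Hence the linear term vanishes, and the coefficient of $\|\nabla z\|^2\psi$ is

$$-\frac{\theta^2}{2\varepsilon^2}\Big(\frac{\delta^2}{12}+\frac{t^2}N\Big)=-\frac{\theta^2t^2}2 .$$

The cell weights sum to $1+O^*(t^3)$, and $\|\nabla z\|^2\psi$ varies by $O^*(tK)$ on $B_x$. Therefore

$$P\big((\Theta-1)\psi\big)(x)=-\tfrac12\theta^2t^2\|\nabla z(x)\|^2\psi(x)+O^*(t^3K).$$

This cancels the first term on the right of (4.9). By Lemma 3.1, the remaining error has integral $O^*(t^3/\tau)=O^*(t/k)$. □

The next lemma averages over the motion inside each well.

**Lemma 4.3.** *Let $\chi$ be real, with $\sup|\chi|\lesssim1$ and $|\pi_l(\chi)|\lesssim t^2$ for $l=1,2$. Then there is a function $\beta$ with $\sup|\beta|\lesssim t^{-5/2}$ and $\|\chi-(I-P_\theta)\beta\|_1\lesssim t^{1/4}$.*

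*Proof.* Take $\lambda=t^{5/2}$ and $\beta=\sum_{n\ge0}(1+\lambda)^{-n-1}P^n\chi$. Then $(\lambda+I-P)\beta=\chi$ and $\sup|\beta|\lesssim1/\lambda$.

Let $\bar\beta$ be the convolution of $\beta$ with a standard mollifier of radius $t$. For $x\in\mathcal C$, Lemma 2.1(ii) gives

$$|\beta(x)-\bar\beta(x)|^2+t^2\|\nabla\bar\beta(x)\|^2\le C\int q(x,y)(\beta(y)-\beta(x))^2\,\mathrm dy .$$

Elsewhere the left-hand side is at most $C\sup|\beta|^2$. Applying Assumption 1.3 to $\bar\beta$, we obtain $\mathrm{Var}_{\pi_l}(\beta)\lesssim t^{-2}\mathcal E(\beta)+\eta$. Consequently,

$$\lambda\|\beta\|_2^2+\mathcal E(\beta)=\sum_lp_l\big(\mathrm{Cov}_{\pi_l}(\chi,\beta)+\pi_l(\chi)\pi_l(\beta)\big)\lesssim t^{-1}\mathcal E(\beta)^{1/2}+t^{-1/2}.$$

This implies $\lambda\|\beta\|_2^2\lesssim t^{-2}$, so $\|\lambda\beta\|_2\lesssim t^{1/4}$.

Finally, $\mathbb E|\zeta_1(x)|\lesssim t\omega(x)/\tau$ on $\mathcal C$. Thus $\|\Theta-1\|_1\lesssim t/\tau\lesssim t^3$, and $\|(P_\theta-P)\beta\|_1\lesssim t^{1/2}$. □

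*Proof of Theorem 1.2.* Regard $\psi=(\psi_1,\psi_2)$ and $H=(H_1,H_2)$ as row vectors, and put $z_1=0$, $z_2=\kappa$. Then $H(z_l)$ is the $l$th unit row vector $e_l$. Direct differentiation shows that $\pi_l(\bar f)H'(z_l)$ is the $l$th row of $\Gamma:=\Gamma_{1/\kappa}(\theta)$. By Lemma 3.2(ii) and (4.7),

$$\pi_l(\|\psi-e_l\|)+\pi_l\big(\mathbf 1_{\mathcal C}\|H'(z)-H'(z_l)\|\big)\lesssim1/\tau\lesssim t^2. \tag{4.10}$$

Hence both components of $\chi=\psi\Gamma-\mathbf 1_{\mathcal C}\bar fH'(z)$ satisfy the hypotheses of Lemma 4.3. Let $\beta$ be the resulting row vector, and set $\tilde\psi=\psi+\beta/k$. Since $\sup\|\beta\|/k\lesssim t^{3/2}$, Lemmas 4.2 and 4.3 give

$$\big\|P_\theta\tilde\psi-\tilde\psi(I-\Gamma/k)\big\|_1\lesssim t^{1/4}/k .$$

Iterate this $k$ times. The operator $P_\theta$ is a contraction, and $\|(I-\Gamma/k)^i\|\le\mathrm e^{\|\Gamma\|}\le C$ for $i\le k$. Therefore

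$$\big\|P_\theta^k\psi-\psi\,\mathrm e^{-\Gamma_{1/\kappa}(\theta)}\big\|_1\lesssim t^{1/4}. \tag{4.11}$$

By (4.10), $\|1-\psi\mathbf 1\|_1\lesssim t^2$, and the vectors $\psi$ for two fixed values of $\theta$ differ by $O^*(t^2)$ in $L^1(\pi)$. Let $\nu$ be the law of $X_0$. Since $\nu\le L\pi_j$, we also have $\nu(\psi)\to e_j$. Applying (4.11) successively for nonzero $\theta_n,\dots,\theta_1$, we get

$$\nu\big(P_{\theta_1}^k\cdots P_{\theta_n}^k1\big)\longrightarrow e_j\,\mathrm e^{-\Gamma_s(\theta_1)}\cdots\mathrm e^{-\Gamma_s(\theta_n)}\mathbf 1 .$$

The left-hand side is the joint characteristic function of the sums in (4.6). The convergence holds for almost every $(\theta_1,\dots,\theta_n)$, and the limit is continuous with value one at the origin. This suffices for Lévy's continuity theorem, so (4.6) proves (1.1).

When $s=0$, (1.1) equals $\prod_r\mathrm e^{-p_{3-j}|\theta_r|}$. Since $p_{3-j}b=|\pi_j(f)-\pi(f)|$, the statement about (1.2) follows. □

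*Proof of Corollary 1.1.* Part (i) follows from the continuous mapping theorem and the central limit theorem for sample medians.

For (ii), we use the theorem of Bakirov and Székely [1]: for $n\ge2$ independent centred normal variables with arbitrary variances, the two-sided 5% Student test rejects with probability at most 5%. A Cauchy variable is a scale mixture of centred normals, so the same bound holds for independent Cauchy variables. Their Student statistic has a continuous law, and the claim follows by continuous mapping. □

## 5. Application to a two-component mixture of Gaussians

Consider the model of [14, Section 5.2], with $\pi_j=\mathcal N(\mu_j,I_d)$ and fixed weights. Let $\ell=\|\mu_2-\mu_1\|\to\infty$, with $\|\mu_j\|\le\ell$. Let $f$ be a fixed polynomial of degree at most two such that $\pi_2(f)-\pi_1(f)\ge1$.

**Proposition 5.1.** *Take $L=\ell^5$, $t=\ell^{-c}$ with $c\ge5c_0$ fixed, and $\delta=t^4$. Let $X_0\sim\pi_j$. For any $N$ and any run lengths satisfying*

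$$\ell^{4c}\le k\le\mathrm e^{\ell^2/8},$$

*the variables (1.2) converge to independent standard Cauchy variables.*

*Proof.* Up to a constant,

$$U(x)=\tfrac12\|x\|^2-\log\sum_jp_j\mathrm e^{\langle\mu_j,x\rangle-\|\mu_j\|^2/2}.$$

The $i$th derivative of the logarithm is the $i$th cumulant of a law on $\{\mu_1,\mu_2\}$, so it is $O(\ell^i)$. This gives Assumption 1.1. Assumption 1.2 is immediate, and Assumption 1.3 follows from the Gaussian Poincaré inequality.

Let $\xi$ be $\ell$ times the signed distance to the hyperplane bisecting the means, truncated to $[-1,1]$. Then $\mathrm{Var}_\pi(\xi)\to4p_1p_2$ and $\pi(\|\nabla\xi\|^2)\le C\ell\mathrm e^{-\ell^2/8}$. Hence $\gamma kt^2\le C\ell t^2\to0$, and Theorem 1.2 applies with $s=0$. □

## 6. Discussion

The results of [9, 14] show that a fine grid makes the asymptotic variance small. Theorem 1.2 shows what the same grid achieves before mixing. It replaces the bias of the initial well by a symmetric error whose scale is $\varepsilon$ times that bias. Further iterations improve the median of the batch means, but not their average. By Theorem 1.1, the number $\hat\pi(f)$, which the scheme computes along the way, has error $o(b\varepsilon)$. It is thus more accurate than the ergodic average throughout the range of Theorem 1.2.

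The matrix $Q$ has been taken to be exact, and the exponents in Assumption 1.2 have not been optimized. Short trajectories are essential to the expansion in Lemma 4.2. We do not know the limit law when $t$ is fixed, when $Q$ is simulated, or when there are more than two wells.

## Appendix A. Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* As in [6, 14], we start from

$$x_i=x+ihv-h^2\Big(\frac i2\nabla U(x)+\sum_{l=1}^{i-1}(i-l)\nabla U(x_l)\Big). \tag{A.1}$$

The coefficients of the gradients have total size $(ih)^2/2\le t^2/2$. Differentiate (A.1), take the maximum over $i\le T$, and use $Lt^2\to0$. For all $(x,v)$, this gives $\|\partial_xx_i\|\le2$, $\|\partial_vx_i\|\le2t$, and

$$\partial_xY=I+O(Lt^2),\qquad\partial_vY=t(I+O(Lt^2)),\qquad\nabla_{(x,v)}\partial_vY=O(Lt^3). \tag{A.2}$$

Thus $v\mapsto Y(x,v)$ is a diffeomorphism. Its inverse $\Psi_x(y)$ has derivatives $O(1/t)$ in both $x$ and $y$, and

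$$q(x,y)=\frac{\alpha(x,v)\,\mathrm e^{-\|v\|^2/2}}{(2\pi)^{d/2}\det\partial_vY(x,v)},\qquad v=\Psi_x(y). \tag{A.3}$$

Now let $x\in2\mathcal C$ and $\|v\|\le5L^3$. Equation (A.1) gives $x_i=x+ihv+O^*(t^2)$. Substituting this back into (A.1),

$$Y=x+tv-\frac{t^2}2\nabla U(x)-\frac{1-T^{-2}}6t^3\nabla^2U(x)v+O^*(t^4). \tag{A.4}$$

Put $d_i=x_{i+1}-x_i$. Expanding the kinetic energy and using the error formula for the trapezoidal rule, we obtain

$$\Delta H=\frac{h^2}8\big(\|\nabla U(Y)\|^2-\|\nabla U(x)\|^2\big)-\frac12\sum_{i<T}\int_0^1s(1-s)\nabla^3U(x_i+sd_i)[d_i,d_i,d_i]\,\mathrm ds .$$

Here $d_i$ and its first derivatives are $O^*(h)$, while $Y-x$ and its first derivatives are $O^*(t)$. Hence $\Delta H$ and its gradient are $O^*(t^3)$. This proves (i).

By (A.2) and (A.4), $\|y-x\|\le t$ implies $\|\Psi_x(y)\|\le2$, and $\|y-x\|\le4tL^3$ implies $\|\Psi_x(y)\|\le5L^3$. Parts (ii) and (iii) now follow from (A.2), (A.3), and $\log\alpha=-(\Delta H)_+$. □

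*Proof of Lemma 2.2.* By (A.2), $Y$ grows at most linearly in $v$. So, up to a negligible term,

$$(P\xi-\xi)(x)=\mathbb E\big[\alpha(x,V)(\xi(Y(x,V))-\xi(x));\ \|V\|\le L^3\big]. \tag{A.5}$$

Replacing $\alpha$ by one costs $O^*(t^4K)$. Insert (A.4) into Taylor's formula for $\xi$. The terms of orders $t$ and $t^3$ are odd in $V$, and have mean zero. The term of order $t^2$ has mean $t^2\mathcal L\xi(x)/2$, up to an error smaller than $t^4K$. This proves (2.2).

For (2.3), differentiate the right-hand side of (A.5) almost everywhere along $[x,x']$. The derivative of $\alpha$ contributes $O^*(t^4K)$. The other term is

$$\alpha\big[(\partial_xY)^\top\nabla\xi(Y)-\nabla\xi(x)\big]=t\nabla^2\xi(x)V+O^*(t^2K),$$

whose leading part has mean zero. □

## Appendix B. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* We use [2, Theorem 1.4]: if $W\ge1$ and $\mathcal LW\le-\lambda W+M\mathbf 1_B$ for a ball $B$, then $1/\gamma\le(1+MC_B)/\lambda$. Here $C_B$ is the Poincaré constant of $\pi$ restricted to $B$.

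This applies with $W=1+\|x\|^2$, $B=B(0,2L)$, $\lambda=1/L$, and $M=CL$. Comparison with Lebesgue measure gives $C_B\le\mathrm e^{CL^3}$. Hence $1/\gamma$ and $\|\phi\|_2$ are at most $\mathrm e^{CL^3}$.

After rescaling by $\rho$ about a point of $2\mathcal C$, the coefficients of $\mathcal L$ have bounded $C^3$ norms on balls of fixed radius. The local maximum principle, the weak Harnack inequality, and the interior Schauder estimates [7, Theorems 9.20 and 9.22, Chapter 6] therefore hold with constants depending only on $d$. Write $\operatorname{av}$ for a Lebesgue average. For any constant $m$, they give

$$(\phi(x)-m)_\pm\lesssim1+\operatorname{av}_{B(x,\rho)}(\phi-m)_\pm,\qquad x\in2\mathcal C, \tag{B.1}$$

$$\omega(x)\lesssim1+\operatorname{av}_{B(x,2\rho)}|\phi-m|,\qquad x\in\mathcal C. \tag{B.2}$$

If $\phi-m$ has constant sign on $2\mathcal C$, they also give

$$\omega(x)\lesssim1+|\phi(x)-m|,\qquad x\in\mathcal C. \tag{B.3}$$

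Let $\varphi=(\phi-m)_\pm$. Suppose that, for some $A\ge1$, $\pi(\xi^2)\le A\pi(\|\nabla\xi\|^2)$ whenever $\xi\in H^1(\pi)$ vanishes on $\{\varphi=0\}$. We claim that

$$\varphi\lesssim A\quad\text{on }2\mathcal C. \tag{B.4}$$

Take $n=L^8$ and $\varphi_M=\min\{\varphi,M\}$. Testing the Poisson equation against $\varphi_M^{n-1}$ gives

$$\|\varphi_M\|_n^n\le A\pi\big(\|\nabla\varphi_M^{n/2}\|^2\big)\le An\|\bar f\|_n\|\varphi_M\|_n^{n-1}.$$

By (2.1), $\|\bar f\|_n\lesssim1$. Letting $M\to\infty$, we get $\|\varphi\|_n\lesssim A$. For $x\in2\mathcal C$, (2.1) also gives $\pi(B(x,\rho))\ge\mathrm e^{-CL^7}$. So, by Hölder's inequality, the average in (B.1) is at most $C\|\varphi\|_n$. This proves (B.4).

Apply the claim with $m$ a median of $\phi$ under $\pi$ and $A=\max\{1,2/\gamma\}$. Since $|m|\le C\|\phi\|_2$, this bounds $\phi$ on $2\mathcal C$. Then (B.2) bounds $\omega$.

For the integral bound, use the cubes $B\subset B^*$ from Proposition 2.1. Let $m$ be a Lebesgue median of $\phi$ on $B^*$, and let $\phi_M$ be the truncation of $\phi-m$ to $[-M,M]$. Then

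$$\pi(\|\nabla\phi_M\|^2)=\pi(\bar f\phi_M)\lesssim M. \tag{B.5}$$

The Poincaré inequality on $B^*$ gives $\pi(B^*\cap\{|\phi-m|\ge M\})\lesssim1/M$. Integrating over $1\le M\le\mathrm e^{CL^3}$, we get $\int_{B^*}|\phi-m|\,\mathrm d\pi\lesssim1$. Since $\pi$ varies by at most a factor of two on $B^*$, (B.2) gives $\int_{B\cap\mathcal C}\omega\,\mathrm d\pi\lesssim1$. It remains to sum over the $O^*(1)$ cubes. □

*Proof of Lemma 3.2.* As in Section 4, take $b=1$.

(i) Since $\|\nabla U\|^2/4-\Delta U/2\to\infty$ at infinity, $\mathcal L$ has discrete spectrum. Let $\varphi$ be a normalized eigenfunction of $-\mathcal L$ with eigenvalue $\gamma$. Writing $[\xi]=\pi_2(\xi)-\pi_1(\xi)$, we have

$$\mathrm{Cov}_\pi(\xi,\xi')=p_1p_2[\xi][\xi']+\sum_lp_l\mathrm{Cov}_{\pi_l}(\xi,\xi').$$

Assumption 1.3 gives $\mathrm{Var}_{\pi_l}(\varphi)\lesssim\gamma$ and $\mathrm{Var}_{\pi_l}(\phi)\lesssim\pi(\bar f\phi)\lesssim1/\gamma$. Thus $p_1p_2[\varphi]^2=1+O^*(\gamma)$, and the identity $\gamma\,\mathrm{Cov}_\pi(\phi,\varphi)=\mathrm{Cov}_\pi(f,\varphi)$ becomes

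$$\gamma\big(p_1p_2[\phi][\varphi]+O^*(1)\big)=p_1p_2[\varphi]+O^*(\gamma^{1/2}).$$

Hence $\gamma[\phi]=1+O^*(\gamma^{1/2})$. Since $|m_l-\pi_l(\phi)|\lesssim\gamma^{-1/2}$ and $\gamma\le Ct^2$, part (i) follows.

(ii) The bound (B.5) holds for any constant $m$. With $m=m_j$, Assumption 1.3 gives $\pi_j(|\phi-m_j|\ge M)\lesssim1/M$. On $2\mathcal C$ we have $|\phi-m_j|\le\mathrm e^{CL^3}$, so integration in $M$ proves (ii).

(iii) By (i), $m_1<m_2$. Each of $(m_1-\phi)_+$ and $(\phi-m_2)_+$ therefore vanishes with probability at least $1/2$ under both $\pi_1$ and $\pi_2$. By Assumption 1.3, (B.4) applies to these functions with $A=2L$. This proves the first bound. For the second, apply (B.3) with $m=m_1-L^c$ and with $m=m_2+L^c$, for a sufficiently large $c=c(d)$. □
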